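# One Pseudo-reward Is Enough: Greedy Selection in Contextual Bandits with Linear Payoff Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many pseudo-rewards a linear contextual bandit learner must keep when they are its only means of exploration. Such a learner adds artificial observations to ridge regression and then selects greedily, like the LinPRGreedy algorithm of Chou et al. (2014). We show that LinPRGreedy can suffer linear regret, and that a single pseudo-reward nevertheless suffices. Our algorithm LinPROne over-estimates one reward at the *previous* context and forgets it one iteration later. It is deterministic and has regret $\tilde{\mathcal O}(d\sqrt{K^3T})$ over $T$ iterations with $K$ actions, for every distribution of i.i.d. contexts in $\mathbb R^d$. We then determine what further pseudo-rewards are worth. For fixed $K$ and $T=\tilde\Omega(d^3)$, the optimal regret with pseudo-rewards on $m$ contexts is $\tilde\Theta(\sqrt{dT}+d\sqrt{T/m})$, and it is attained in polynomial time. Up to logarithmic factors, $d$ pseudo-rewards are therefore necessary and sufficient for the minimax rate.

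**Keywords:** contextual bandit, pseudo-reward, forgetting, greedy selection

## 1. Introduction

In the *contextual bandit problem*, a learner repeatedly observes a context, selects an action, and sees the reward of that action alone. It must therefore explore actions whose rewards are uncertain. LinUCB (Li et al., 2010; Chu et al., 2011) does so by evaluating an uncertainty term for every action at the current context. In an advertising system, this computation takes place while the user waits for the page.

Chou et al. (2014) proposed to explore in the model updating step instead. Their LinPRGreedy algorithm trains the non-selected actions on over-estimated *pseudo-rewards*, gradually forgets them, and selects the action with the largest linear score. It performed well in their experiments. Their regret bound, however, concerns an algorithm that retains the uncertainty term, and the proof treats the pseudo-rewards as an error to be controlled. This leaves a basic question: *can pseudo-rewards do the exploring by themselves, and how many of them must escape forgetting?*

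There is reason to doubt that a few could suffice. A pseudo-reward is fixed before the next context arrives. It raises the score at an old context, and it may lower the score at the new one. If it is strong enough to influence a nearly orthogonal context, it may cause large mistakes on similar contexts.

We answer the question for i.i.d. contexts, with no diversity or margin assumption. One properly weighted over-estimate, placed at the previous context, gives a deterministic algorithm with regret $\tilde{\mathcal O}(d\sqrt T)$ for fixed $K$. The proof rests on a geometric inequality. It says that an inflated optimistic model for one context is also optimistic for an independent context, with a probability whose harmonic mean is at least $1/(4d)$.

We then prove that pseudo-rewards on $m$ contexts cannot give regret below $\Omega(\sqrt{dKT(1+d/m)})$, whatever their values and weights. A randomized variant matches this bound for long horizons, up to $\sqrt K$ and logarithmic factors. For comparison, the guarantee for perturbed-history exploration is $\tilde{\mathcal O}(d\sqrt T)$, and it uses a number of random pseudo-rewards that grows linearly with time (Kveton et al., 2019). We obtain that order with one pseudo-reward, and improve it by a factor of $\sqrt d$ with $d$ of them.

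Section 2 sets up the problem and reviews earlier work. Section 3 derives and analyzes LinPROne. Section 4 proves the lower bound, Section 5 presents the variant that matches it, and Section 6 concludes.

## 2. Preliminaries

Vectors and matrices are set in bold. We write $[K]=\{1,\dots,K\}$, $\|\mathbf v\|_{\mathbf Q}^2=\mathbf v^\top\mathbf Q\mathbf v$ and $z_+=\max(z,0)$. The coordinate vectors are $\mathbf e_1,\dots,\mathbf e_d$.

There are $T\ge2$ iterations and $K\ge2$ actions. The context $\mathbf x_t$ is drawn, independently of the past, from an unknown distribution on $\{\mathbf x\in\mathbb R^d:0<\|\mathbf x\|\le1\}$. We write $\langle F\rangle$ for the average of $F(\mathbf x)$ under this distribution. The learner selects $a_t\in[K]$ and receives $r_t\in[-1,1]$, whose mean given the past, $\mathbf x_t$ and $a_t$ is $\mathbf u_{a_t}^\top\mathbf x_t$. The unknown vectors satisfy $\|\mathbf u_a\|\le1$. Let $a^*(\mathbf x)=\operatorname{argmax}_a\mathbf u_a^\top\mathbf x$, with ties broken by a fixed rule. The expected regret is

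$$R(T)=\mathbb E\sum_{t=1}^T(\mathbf u_{a^*(\mathbf x_t)}-\mathbf u_{a_t})^\top\mathbf x_t .$$

The ridge estimate of $\mathbf u_a$ is $\boldsymbol\theta_a=\mathbf Q_a^{-1}\mathbf z_a$. Here $\mathbf Q_a=\lambda\mathbf I+\sum\mathbf x_\tau\mathbf x_\tau^\top$ and $\mathbf z_a=\sum r_\tau\mathbf x_\tau$, with sums over the earlier iterations in which $a$ was selected.

A learner has *budget $m$* if it works as follows. Before seeing $\mathbf x_t$, it fixes a set $M_t$ of at most $m$ vectors, each an earlier context or a coordinate vector. It also fixes weight vectors satisfying

$$\mathbf Q_a\mathbf w_a-\mathbf z_a\in\operatorname{span}(M_t)\quad\text{for every }a.\tag{1}$$

It then selects an action maximizing $\mathbf w_a^\top\mathbf x_t$. By the normal equations, (1) covers ridge regression with pseudo-rewards of any values and weights on $M_t$, for any of the actions. It also covers postponing a true reward observed at a context in $M_t$. Coordinate vectors are allowed because the regularizer already acts as artificial observations at those points. The learner may use its whole history and randomization to make these choices.

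Next, we review related algorithms. LinGreedy uses $\mathbf w_a=\boldsymbol\theta_a$ and has budget zero. It succeeds when the contexts are sufficiently diverse (Kannan et al., 2018; Bastani et al., 2021), but can fail otherwise (Slivkins et al., 2025).

LinPRGreedy gives each non-selected action the pseudo-reward $\min(\mathbf w_a^\top\mathbf x_t+\beta\|\mathbf x_t\|_{\hat{\mathbf Q}_a^{-1}},1)$, where $\hat{\mathbf Q}_a$ includes the weighted pseudo-rewarded contexts. The $i$-th most recent pseudo-reward of an action has weight $\eta^{i-1}$. This is a soft version of a budget of $1/(1-\eta)$.

The closest analyzed method is LinPHE (Kveton et al., 2019), which attaches fresh random pseudo-rewards to every past observation. Its $\tilde{\mathcal O}(d\sqrt T)$ bound is stated for a fixed finite action set, and has the same order as that of linear Thompson sampling (Agrawal and Goyal, 2013). Ensemble sampling keeps several perturbed models, and needs at least $d/2$ of them to avoid linear regret in general linear bandits (Janz et al., 2026). Pacchiano et al. (2021) use optimistic pseudo-labels, but place them at the current contexts and retrain before deciding.

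Other methods explore by different means. SupLinUCB (Chu et al., 2011) attains the minimax order $\tilde{\mathcal O}(\sqrt{dKT})$ by evaluating uncertainty at the current context. Inverse-gap weighting attains $\tilde{\mathcal O}(K\sqrt{dT})$ by randomizing the action (Abe and Long, 1999; Foster and Rakhlin, 2020). Greedy selection has also been combined with a tilted posterior (Zhang, 2022), with a net of the parameter space (Hanna et al., 2023), and, for fixed action sets, with restarted Gaussian sampling (Gopalan, 2026). To our knowledge, the dependence of the optimal regret on the budget in (1) has not been studied.

## 3. Greedy Selection with One Pseudo-reward

We begin with a motivating example.

**Proposition 1** *Fix $\lambda,\beta_0>0$ and $\eta\in[0,1)$. There is an instance with $d=1$, $K=2$ and rewards in $[0,1]$ on which LinPRGreedy has $R(T)=\Omega(T)$, uniformly over $\beta\ge\beta_0$.*

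**Proof** Every context equals $1$. Action 1 has Bernoulli rewards of mean $3/4$, and action 2 always pays $1/2$. All pseudo-rewards lie in $[0,1]$, and those of one action have total weight at most $L=1/(1-\eta)$. From the second iteration on,

$$w_2\ge w_0:=\frac{\min(1/2,\ \beta_0/\sqrt{\lambda+L})}{\lambda+L+1}.$$

This follows from the true rewards of action 2 if it has been selected, and from its latest pseudo-reward otherwise.

Let $k=\lceil L/w_0\rceil$. With probability $4^{-k}$, the first $k$ rewards of action 1 are zero. After those rewards, $w_1\le L/(\lambda+k)<w_0$ forever. Hence $R(T)\ge4^{-k-1}(T-k)$. ■

The example shows that bounded pseudo-rewards of bounded weight are eventually overwhelmed by true data. We therefore let the weight grow as the uncertainty shrinks, and we forget completely.

We group the iterations into pairs. Let $\mathbf Q_{j,a}$ and $\boldsymbol\theta_{j,a}$ be the ridge quantities from the true rewards before pair $j$. Let $\mathbf y_j=\mathbf x_{2j-1}$ be the first context of the pair. In both of our algorithms,

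$$\ell=\ln(dKT),\qquad\lambda=5d\ell,\qquad\rho=2\sqrt\lambda .$$

**Choosing the Pseudo-reward.** The actions take turns. In pair $j$, only $b_j=1+(j\bmod K)$ receives a pseudo-reward, namely the over-estimate

$$p_j=\boldsymbol\theta_{j,b_j}^\top\mathbf y_j+2\beta c_j,\qquad c_j=\|\mathbf y_j\|_{\mathbf Q_{j,b_j}^{-1}},\qquad\beta=12\rho\sqrt d .$$

**Updating the Weight Vector.** We add the term $c_j^{-2}(\mathbf w^\top\mathbf y_j-p_j)^2$ to the ridge objective of $b_j$. The minimizer is $\boldsymbol\theta_{j,b_j}+\mathbf v_j$, where

$$\mathbf v_j=\beta\,\mathbf Q_{j,b_j}^{-1}\mathbf y_j/c_j .\tag{2}$$

This is the parameter in the ellipsoid of radius $\beta$ that is most optimistic for $\mathbf y_j$.

**Using the Weights for Action Selection.** The modified vector is used once, on the next context. A pseudo-reward can lower the score of an action at contexts where that action looks best. We therefore use none in the first iteration of a pair, so that the action continues to collect data at those contexts.

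> **Algorithm 1** LinPROne
>
> For $j=1,2,\dots$:
>
> 1. Observe $\mathbf y_j$ and select $\operatorname{argmax}_a\boldsymbol\theta_{j,a}^\top\mathbf y_j$.
> 2. Compute $\mathbf v_j$ by (2).
> 3. Set $\mathbf w_{b_j}=\boldsymbol\theta_{j,b_j}+\mathbf v_j$, and $\mathbf w_a=\boldsymbol\theta_{j,a}$ for $a\ne b_j$.
> 4. Observe $\mathbf x_{2j}$ and select $\operatorname{argmax}_a\mathbf w_a^\top\mathbf x_{2j}$.
> 5. Discard $\mathbf v_j$, and add the two true rewards to the ridge regressions.

The algorithm has budget one. Selection takes $K$ inner products, as in LinGreedy. With rank-one inverse updates, updating takes $\mathcal O(d^2)$ time per iteration, as in LinUCB.

We now turn to the regret. Let $\mathbb E_j$ and $\Pr_j$ condition on the history before pair $j$, and let $J$ be the largest multiple of $K$ not exceeding $T/2$. Define

$$\varepsilon_{j,a}(\mathbf x)=(\mathbf u_a-\boldsymbol\theta_{j,a})^\top\mathbf x,\qquad q_j(\mathbf x)=\Pr\nolimits_j\big(\mathbf v_j^\top\mathbf x>2\varepsilon_{j,b_j}(\mathbf x)\big).$$

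Let $U_j=\{\mathbf x:a^*(\mathbf x)=b_j,\ \varepsilon_{j,b_j}(\mathbf x)>0\}$ be the set where $b_j$ is optimal but under-estimated. Standard analyses of randomized exploration require optimism with constant probability at every context (Agrawal and Goyal, 2013; Kveton et al., 2019). Here $q_j(\mathbf x)$ can be arbitrarily small. The next lemma, proved in Appendix A, needs only an average of $1/q_j$.

**Lemma 2** *Replace Step 2 by any rule that computes $\mathbf v_j$ from the history before pair $j$, the context $\mathbf y_j$, and fresh randomness. Suppose that there are numbers $B$ and $\kappa_j$ such that, for each $j\le J$:*

*(a) $\mathbb E_j\|\mathbf v_j\|^2_{\mathbf Q_{j,b_j}}\le B^2$ always;*

*(b) $\langle\mathbf 1_{U_j}/q_j\rangle\le\kappa_j$ with probability at least $1-2/T^2$.*

*Then*

$$R(T)=\mathcal O\Big(K\sqrt{\lambda T}+B\sqrt{KT\ell}+\sqrt{K^3\lambda\textstyle\sum_{j\le J}\kappa_j}\Big).$$

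No power of $d$ multiplies $B$, which is why a very large over-estimate is affordable. The following inequality supplies condition (b).

**Lemma 3** *Let $\mathbf n,\mathbf n'$ be i.i.d. unit vectors in $\mathbb R^d$, and let $\|\boldsymbol\zeta\|\le1/(6\sqrt d)$. Put $q(\mathbf n)=\Pr(\mathbf n^\top\mathbf n'>(\boldsymbol\zeta^\top\mathbf n)_+\mid\mathbf n)$. Then $\mathbb E[1/q(\mathbf n)]\le4d$.*

**Proof** Fix $\delta>0$. Let $f=1/(q(\mathbf n)+\delta)$ and $s=(\boldsymbol\zeta^\top\mathbf n)_+$, and define $f',s'$ from $\mathbf n'$ in the same way. Put

$$F=\mathbb Ef,\qquad W=\mathbb E[ff'(\mathbf n^\top\mathbf n')_+].$$

The matrix $\mathbf M=\mathbb E[f\mathbf n\mathbf n^\top]$ has trace $F$. Using $z^2\le|z|=2z_+-z$ on $[-1,1]$, we get

$$F^2/d\le\operatorname{tr}\mathbf M^2=\mathbb E[ff'(\mathbf n^\top\mathbf n')^2]\le2W-\|\mathbb E[f\mathbf n]\|^2\le2W.\tag{3}$$

Expanding the squared norm also gives $\|\mathbb E[f\mathbf 1_{s>0}\mathbf n]\|^2\le W$. Hence

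$$\mathbb E[fs]\le\|\boldsymbol\zeta\|\sqrt W.\tag{4}$$

Let $I$ and $I'$ indicate the events $\mathbf n^\top\mathbf n'>s$ and $\mathbf n^\top\mathbf n'>s'$. Then $(\mathbf n^\top\mathbf n')_+\le II'+s+s'$. By the Cauchy–Schwarz inequality and symmetry,

$$\mathbb E[fI\,f'I']\le\mathbb E[f^2I]=\mathbb E[f^2q]\le F.$$

Together with (3) and (4), this yields

$$W\le F+2F\,\mathbb E[fs]\le F+2\sqrt{2d}\,\|\boldsymbol\zeta\|\,W\le F+W/2 .$$

Thus $W\le2F$, and (3) gives $F\le4d$. Letting $\delta\downarrow0$ completes the proof. ■

The uniform distribution on $\{\pm\mathbf e_i\}$ gives $2d$, so the constant is within a factor of two of optimal. The first step of (3) is the argument behind the Welch (1974) bound. The lemma plays the role of the Caro–Wei-type inequality used for graph feedback by Mannor and Shamir (2011).

**Theorem 4** *For every context distribution, LinPROne has $R(T)=\mathcal O\big(d\sqrt{K^3T}\,\ln(dKT)\big)$.*

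**Proof** Condition (a) holds with $B=\beta$. Fix $j$ and drop the indices $j,b_j$. Theorem 2 of Abbasi-Yadkori et al. (2011), applied with 1-sub-Gaussian noise, shows that with probability at least $1-1/T^2$,

$$\|\mathbf u-\boldsymbol\theta\|_{\mathbf Q}\le\sqrt\lambda+\sqrt{4\ln T+\ln\det(\mathbf Q/\lambda)}\le\rho.\tag{5}$$

Let $\mathbf n$ and $\mathbf n'$ be the unit vectors along $\mathbf Q^{-1/2}\mathbf x_{2j}$ and $\mathbf Q^{-1/2}\mathbf y_j$. They are i.i.d. under $\Pr_j$. The event $\mathbf v^\top\mathbf x_{2j}>2\varepsilon(\mathbf x_{2j})$ is exactly $\mathbf n^\top\mathbf n'>\boldsymbol\zeta^\top\mathbf n$, where $\boldsymbol\zeta=2\mathbf Q^{1/2}(\mathbf u-\boldsymbol\theta)/\beta$.

Under (5), $\|\boldsymbol\zeta\|\le1/(6\sqrt d)$. Lemma 3 gives condition (b) with $\kappa_j=4d$, and Lemma 2 gives the bound. ■

## 4. A Lower Bound

For fixed $K$, Theorem 4 exceeds the minimax order by $\sqrt d$. We now show that every learner with a constant budget pays this factor.

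**Theorem 5** *There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $\lambda>0$ and $T\ge CKd^2\max(d,\lambda)$. For every learner with budget $m$ and ridge parameter $\lambda$, there is an instance with rewards $\pm1$ on which*

$$R(T)\ge c\sqrt{dKT(1+d/m)}.$$

The proof starts from the familiar failure of greedy selection after a run of bad rewards (see Kannan et al., 2018). We count the interventions needed to repair that failure.

**Proof** Contexts are uniform on $\{\mathbf e_1,\dots,\mathbf e_d\}$. Draw independent labels $\omega_i$, equal to $0$ with probability $1/2$ and otherwise uniform on $[K]$. Action $a$ has mean $\Delta\mathbf 1\{a=\omega_i\}$ at $\mathbf e_i$. Its successive rewards there are read from an i.i.d. sequence of signs with that mean.

Let $\Pr_{i,b}$ condition on $\omega_i=b$, and let $n_{i,a}$ count the selections of $a$ at $\mathbf e_i$. It suffices to bound the regret averaged over the labels.

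*Step 1: few selections imply regret.* Let $h$ be an integer with $d\le h\le2T/(3d)$, and let $\gamma\in(0,1]$ be an absolute constant. Set $\Delta=\gamma/(4\sqrt h)$, so that $\|\mathbf u_a\|\le1$. Suppose that

$$\frac1{dK}\sum_{i,a}\Pr\nolimits_{i,0}(n_{i,a}\le h)\ge\gamma.\tag{6}$$

The event $n_{i,a}\le h$ depends on the reward sequence of $(i,a)$ only through its first $h$ terms. Each term contributes at most $\Delta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the probability of the event changes by at most $\gamma/4$ under $\Pr_{i,a}$.

By Chebyshev's inequality, $\mathbf e_i$ appears at least $5T/(6d)$ times, except with probability $36d/T\le\gamma/4$. When both events hold and $\omega_i=a$, there are at least $T/(6d)$ mistakes at $\mathbf e_i$. The average regret is therefore at least

$$\sum_{i,a}\frac1{2K}\cdot\frac{\Delta T}{6d}\Big(\Pr\nolimits_{i,0}(n_{i,a}\le h)-\frac\gamma2\Big)\ge\frac{\gamma^2T}{96\sqrt h}.\tag{7}$$

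*Step 2: large budgets.* For $h=\lfloor4T/(3dK)\rfloor$, Markov's inequality gives (6) with $\gamma=1/4$. Then (7) is the standard $\Omega(\sqrt{dKT})$ bound. It remains to treat $m\le c_0d$, for a small absolute constant $c_0$.

*Step 3: small budgets.* Put $k=\lceil8mT/(\gamma_0Kd^2)\rceil$, where the absolute constant $\gamma_0\in(0,1)$ is specified below. Then $k\ge C\max(d,\lambda)$. Taking $c_0=\gamma_0/36$ ensures $3k\le2T/(3d)$.

Call iteration $t$ an *intervention* if $\mathbf x_t\in M_t$, and let $H_i$ count the interventions at $\mathbf e_i$. The set $M_t$ is fixed before $\mathbf x_t$ arrives, and $\Pr(\omega_i=0)=1/2$. Hence

$$\sum_i\mathbb E_{i,0}H_i\le2\sum_i\mathbb EH_i\le2mT/d.\tag{8}$$

Fix $i$ and work under $\Pr_{i,0}$. The partial sums $S_a(n)$ of the reward sequences at $\mathbf e_i$ are independent simple random walks. Every $\mathbf Q_a$ is diagonal. Outside interventions, (1) therefore forces an action selected $n$ times at $\mathbf e_i$ to have score $S_a(n)/(n+\lambda)$ there. Call action $a$:

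- *steady* if $S_a(n)\ge-3n/\sqrt k$ for all $n\ge k$;
- *trapped* if $S_a(n)<-12\sqrt k$ for all $2k\le n\le3k$;
- *early* if it reaches $k$ selections at $\mathbf e_i$ before any other steady action does, and *late* otherwise.

Apply Ville's inequality to the supermartingale $\exp(-3S_a(n)/\sqrt k-9n/(2k))$. It shows that an action fails to be steady with probability at most $e^{-9/2}$. Hoeffding's inequality gives the same bound for $S_a(k)>3\sqrt k$. At most one steady action is early. Averaged over $a$, the probability that $a$ is late and $S_a(k)\le3\sqrt k$ is thus at least $1-1/K-2e^{-9/2}\ge3/8$.

That event is independent of the terms of $a$'s reward sequence after the $k$-th. On that event, $a$ is trapped whenever

$$S_a(2k)-S_a(k)<-17\sqrt k\quad\text{and}\quad\max_{2k\le n\le3k}\big(S_a(n)-S_a(2k)\big)\le2\sqrt k.$$

By the central limit theorem and Kolmogorov's inequality, these independent conditions have joint probability at least an absolute constant $\gamma_0$, once $C$ is large. So the expected number of late, trapped actions is at least $3\gamma_0K/8$.

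Suppose that such an action is selected more than $3k$ times. At its selections $2k+1,\dots,3k$, its ridge score is below $-3/\sqrt k$, because $\lambda\le k$. Another action is steady and has already been selected $k$ times, so its ridge score is at least $-3/\sqrt k$. All $k$ of these selections must be interventions. At most $H_i/k$ actions can do this.

By (8), the left side of (6) for $h=3k$ is at least

$$\frac{3\gamma_0}8-\frac{2mT}{d^2Kk}\ge\frac{\gamma_0}8.$$

This argument holds for every $\Delta$. Now (7) gives regret $\Omega(T/\sqrt k)=\Omega(d\sqrt{KT/m})$. ■

## 5. A Variant with $m$ Pseudo-rewards

The variant LinPRSparse changes only Step 2 of Algorithm 1. It is randomized, and its pseudo-rewards may be over- or under-estimates. Fix $j$, write $\mathbf Q=\mathbf Q_{j,b_j}$, and let $\boldsymbol\phi(\mathbf x)=\mathbf Q^{-1/2}\mathbf x$.

**Choosing a Direction.** Let $\hat{\mathbb E}$ average over all $2(j-1)$ earlier contexts, including those on which $b_j$ was not selected. We find a matrix $\boldsymbol\Sigma$ satisfying

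$$\boldsymbol\Sigma\succeq\mathbf I/d,\qquad\operatorname{tr}\boldsymbol\Sigma\le2,\qquad\mathbf G:=\hat{\mathbb E}\frac{\boldsymbol\phi\boldsymbol\phi^\top}{\boldsymbol\phi^\top\boldsymbol\Sigma\boldsymbol\phi}\preceq2\mathbf I,\tag{9}$$

and draw $\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. For $j=1$, we take $\boldsymbol\Sigma=\mathbf I/d$. The normalization in (9) is in the spirit of Tyler (1987) and Forster (2002).

To obtain (9), put $\boldsymbol\Sigma=\mathbf C+\mathbf I/d$ and maximize the concave function $\hat{\mathbb E}\ln(\boldsymbol\phi^\top\boldsymbol\Sigma\boldsymbol\phi)$ over $\mathbf C\succeq0$ with trace one. The gradient is $\mathbf G$, and $\operatorname{tr}(\mathbf G\mathbf C)\le1$. It therefore suffices to make the duality gap $\lambda_{\max}(\mathbf G)-\operatorname{tr}(\mathbf G\mathbf C)$ at most one. Second derivatives along feasible segments have magnitude at most $d^2$, so the Frank–Wolfe method does this in $\mathcal O(d^2)$ steps (Jaggi, 2013, Theorem 2).

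**Choosing the Contexts.** We sparsify $\mathbf g$ by Maurey's sampling argument (Pisier, 1981). List the vectors $\sqrt\lambda\mathbf e_i$ and the contexts on which $b_j$ was selected before pair $j$. Their images $\boldsymbol\psi_k$ under $\boldsymbol\phi$ satisfy $\sum_k\boldsymbol\psi_k\boldsymbol\psi_k^\top=\mathbf I$. Draw $k_1,\dots,k_m$ independently with probabilities $(\mathbf g^\top\boldsymbol\psi_k)^2/\|\mathbf g\|^2$, and put

$$\mathbf h=\frac1m\sum_{i=1}^m\frac{\|\mathbf g\|^2}{\mathbf g^\top\boldsymbol\psi_{k_i}}\,\boldsymbol\psi_{k_i}.$$

Given $\mathbf g$, each of the $m$ averaged vectors has mean $\mathbf g$ and second moment at most $\|\mathbf g\|^2\mathbf I$. Hence

$$\mathbb E_j[\mathbf h\mid\mathbf g]=\mathbf g,\qquad\mathbb E_j[\mathbf h\mathbf h^\top]\preceq\boldsymbol\Sigma+\tfrac2m\mathbf I\preceq(1+2d/m)\boldsymbol\Sigma.\tag{10}$$

**Choosing the Scale.** Draw an independent $V$ uniform on $(0,1)$, and set

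$$Z=\min(V^{-1/2},21\sqrt d),\qquad\mathbf v_j=\rho\sqrt K\,Z\,\mathbf Q^{-1/2}\mathbf h.$$

As in inverse-gap weighting, the heavy tail gives badly under-estimated actions an occasional trial.

By construction, $\mathbf Q\mathbf v_j=\sum_{i\le m}\alpha_i\tilde{\mathbf x}_i$ for $m$ of the listed vectors $\tilde{\mathbf x}_i$. Thus $\mathbf w_{b_j}$ is the ridge solution with the $m$ additional observations $(\tilde{\mathbf x}_i,\ \mathbf w_{b_j}^\top\tilde{\mathbf x}_i+\alpha_i)$.

**Theorem 6** *For every $m\ge1$ and every context distribution, LinPRSparse runs in polynomial time and has*

$$R(T)=\mathcal O\Big(K\big(\sqrt{dT(1+d/m)}+d^2\big)\ln^{3/2}(dKT)\Big).$$

**Proof** Since $\mathbb EZ^2=1+\ln(441d)$, (10) gives condition (a) of Lemma 2 with $B^2=\mathcal O(K\lambda\ell(1+d/m))$.

For condition (b), assume (5). Write $\varepsilon=\varepsilon_{j,b_j}$ and $f=\varepsilon^2/(\rho^2\boldsymbol\phi^\top\boldsymbol\Sigma\boldsymbol\phi)$. By (9), $0\le f\le d$, and $\hat{\mathbb E}f\le2$ for $j\ge2$. Each set $\{f>\tau\}$ has the form $\{\mathbf x:\mathbf x^\top\mathbf M\mathbf x>0\}$. These sets form a class of VC dimension at most $d^2$.

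The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) implies the following for $n$ i.i.d. contexts. With probability at least $1-1/T^2$, every set $A$ in this class satisfies

$$\langle\mathbf 1_A\rangle\le2\hat{\mathbb E}\mathbf 1_A+4\big(d^2\ln(2n+1)+\ln(4T^2)\big)/n.$$

Integrating over $\tau\in[0,d]$ gives $\langle f\rangle=\mathcal O(1+d^3\ell/j)$. This bound is trivial for $j=1$.

Now fix $\mathbf x\in U_j$. Put $\xi=\rho\sqrt K\,\mathbf h^\top\boldsymbol\phi$ and $\sigma^2=\rho^2K\,\boldsymbol\phi^\top\boldsymbol\Sigma\boldsymbol\phi$, so that $\varepsilon^2/\sigma^2=f/K\le d$. By (10) and Jensen's inequality,

$$\mathbb E_j\xi_+\ge\sigma/\sqrt{2\pi},\qquad\mathbb E_j\xi^2\le(1+2d/m)\sigma^2.$$

Let $E$ be the event $\xi\ge\sigma/10$. Then $\mathbb E_j[\xi\mathbf 1_E]\ge\sigma/4$. On $E$ we have $2\varepsilon/\xi\le20\sqrt d$, and so

$$\Pr\nolimits_j(Z\xi>2\varepsilon\mid\xi)=\min\Big(1,\frac{\xi^2}{4\varepsilon^2}\Big)\ge\frac{\xi^2}{\xi^2+4\varepsilon^2}.$$

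The Cauchy–Schwarz inequality gives

$$\frac{\sigma^2}{16}\le\mathbb E_j\Big[\frac{\xi^2\mathbf 1_E}{\xi^2+4\varepsilon^2}\Big]\,\mathbb E_j[\xi^2+4\varepsilon^2]\le q_j(\mathbf x)\big((1+2d/m)\sigma^2+4\varepsilon^2\big).$$

Thus $1/q_j\le16(1+2d/m)+64f/K$ on $U_j$.

Let $\mu_a=\Pr(a^*(\mathbf x)=a)$. Condition (b) holds with

$$\kappa_j=16(1+2d/m)\mu_{b_j}+\mathcal O(1+d^3\ell/j)/K.$$

Since $\sum_{j\le J}\mu_{b_j}=J/K$, we have $\sum_j\kappa_j=\mathcal O((1+d/m)T+d^3\ell^2)/K$. Lemma 2 completes the proof. ■

LinPRSparse has budget $m+1$, because the true reward at $\mathbf y_j$ is postponed. We use it with $m-1$ pseudo-rewards for budgets $m\ge2$, and use LinPROne for budget one. With Theorem 5, this answers our question.

**Corollary 7** *Fix $K$, and let $\lambda=5d\ln(dKT)$ and $T\ge CKd^2\lambda$. For every $m\ge1$, the smallest worst-case regret of a learner with budget $m$ is $\tilde\Theta(\sqrt{dT}+d\sqrt{T/m})$.*

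## 6. Conclusion

For i.i.d. contexts, pseudo-rewards can carry all of the exploration. One over-estimate at the previous context gives $\sqrt T$ regret without randomization. Keeping $m\le d$ pseudo-rewards improves the optimal regret by a factor of $\sqrt m$, up to logarithms, and reaches the minimax order at $m=d$.

The bounds match in $d$, $m$ and $T$. A factor of $\sqrt K$ remains for LinPRSparse, and a factor of $K$ for LinPROne. We do not know whether deterministic over-estimates alone attain the whole trade-off. The constants were chosen for the proofs, and we have not evaluated the algorithms experimentally.

## Appendix A. Proof of Lemma 2

Sums over $j$ run from $1$ to $J$. The iterations after pair $J$ cost at most $4K$. Let $\hat a_j(\mathbf x)=\operatorname{argmax}_a\boldsymbol\theta_{j,a}^\top\mathbf x$, and define

$$\pi_{j,a}(\mathbf x)=\mathbf 1\{\hat a_j(\mathbf x)=a\}+\Pr\nolimits_j(a_{2j}=a\mid\mathbf x_{2j}=\mathbf x),\qquad N_{j,a}=2+\sum_{i<j}\pi_{i,a}.$$

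Note that $\sum_a\pi_{j,a}=2$. The use of cumulative selection probabilities such as $N_{j,a}$ follows Xu and Zeevi (2020) and Xie et al. (2023). We first record two consequences of standard least-squares and concentration arguments.

**Lemma 8** *For every $a$,*

$$\sum_j\mathbb E\langle\pi_{j,a}\varepsilon_{j,a}^2\rangle\le3\lambda,\qquad\sum_j\mathbb E\|\boldsymbol\theta_{j+1,a}-\boldsymbol\theta_{j,a}\|\le\sqrt{T+3\lambda}.$$

**Proof** Drop $a$. Let $\sum^{(j)}$ sum over the iterations of pair $j$ in which $a$ is selected, and put $\mathbf A_j=\sum^{(j)}\mathbf x_t\mathbf x_t^\top$. Concavity of $\ln\det$ gives

$$\sum_j\operatorname{tr}(\mathbf Q_{j+1}^{-1}\mathbf A_j)\le\ln\det(\mathbf Q_{J+1}/\lambda)\le d\ell.\tag{11}$$

Let $\mathbf s_j=\mathbf Q_j(\boldsymbol\theta_j-\mathbf u)$ and $\Phi_j=\mathbf s_j^\top\mathbf Q_j^{-1}\mathbf s_j$. Then $\Phi_1\le\lambda$ and $\mathbf s_{j+1}=\mathbf s_j+\sum^{(j)}\nu_t\mathbf x_t$, where $\nu_t=r_t-\mathbf u^\top\mathbf x_t$.

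The second action of a pair does not use the first reward. Given the history and both contexts and actions, the noises $\nu_t$ are therefore centered and uncorrelated, with variances at most one.

Since $\mathbf A_j\preceq2\mathbf I\preceq\mathbf Q_j$, we have $\mathbf Q_j^{-1}-\mathbf Q_{j+1}^{-1}\succeq\frac12\mathbf Q_j^{-1}\mathbf A_j\mathbf Q_j^{-1}$. Also $\mathbb E_j\mathbf A_j=\langle\pi_j\mathbf x\mathbf x^\top\rangle$. Hence

$$\mathbb E_j\Phi_{j+1}\le\Phi_j-\tfrac12\langle\pi_j\varepsilon_j^2\rangle+\mathbb E_j\operatorname{tr}(\mathbf Q_{j+1}^{-1}\mathbf A_j).$$

Summing and using (11) bounds the first quantity in the lemma by $2(\lambda+d\ell)\le3\lambda$.

For the second, write

$$\boldsymbol\theta_{j+1}-\boldsymbol\theta_j=\sum\nolimits^{(j)}(r_t-\boldsymbol\theta_j^\top\mathbf x_t)\,\mathbf Q_{j+1}^{-1}\mathbf x_t.$$

By (11), the squared norms of the vectors $\mathbf Q_{j+1}^{-1}\mathbf x_t$ total at most $d\ell/\lambda\le1$. By the first bound, the squared residuals have expected total at most $T+3\lambda$. The Cauchy–Schwarz inequality gives the claim. ■

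**Lemma 9** *For each $j$ and $a$, with probability at least $1-1/T^2$, we have $\langle N_{j,a}\mathbf x\mathbf x^\top\rangle\preceq2\mathbf Q_{j,a}$.*

**Proof** Put $\mathbf Y_i=\mathbf A_i/2$, so that $0\preceq\mathbf Y_i\preceq\mathbf I$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\log\mathbb E_ie^{-\mathbf Y_i}\preceq-\frac12\mathbb E_i\mathbf Y_i$.

For a fixed symmetric $\mathbf H$ and a random symmetric $\mathbf Y$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{\mathbf H+\mathbf Y}\le\operatorname{tr}e^{\mathbf H+\log\mathbb Ee^{\mathbf Y}}$ (Tropp, 2012, Corollary 3.3). Applying this conditionally, pair by pair, yields

$$\mathbb E\operatorname{tr}\exp\sum_{i<j}\big(\tfrac12\mathbb E_i\mathbf Y_i-\mathbf Y_i\big)\le d.$$

By Markov's inequality, with probability at least $1-1/T^2$, the largest eigenvalue of the sum is at most $\ln(dT^2)\le2\ell$. In that case,

$$\langle N_{j,a}\mathbf x\mathbf x^\top\rangle\preceq2\mathbf I+\sum_{i<j}\mathbb E_i\mathbf A_i\preceq(2+8\ell)\mathbf I+2\sum_{i<j}\mathbf A_i\preceq2\mathbf Q_{j,a}.\qquad■$$

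We now decompose the regret of pair $j$. At a context $\mathbf x$, write $a^*=a^*(\mathbf x)$ and $\hat a=\hat a_j(\mathbf x)$. The action $\hat a$ has regret at most $\varepsilon_{j,a^*}-\varepsilon_{j,\hat a}$. In the second iteration, $\mathbf w_{a_{2j}}^\top\mathbf x\ge\mathbf w_{\hat a}^\top\mathbf x$. The regret there is consequently at most

$$\varepsilon_{j,a^*}-\varepsilon_{j,a_{2j}}+\chi_j|\mathbf v_j^\top\mathbf x|,\qquad\chi_j=\mathbf 1\{\hat a=b_j\}+\mathbf 1\{a_{2j}=b_j\}.$$

Put $F_{j,a}=\langle\mathbf 1\{a^*=a\}\varepsilon_{j,a}\rangle$. The conditional expected regret of the pair is at most

$$\sum_a\langle\pi_{j,a}|\varepsilon_{j,a}|\rangle+\mathbb E_j\big[\chi_j|\mathbf v_j^\top\mathbf x_{2j}|\big]+2\sum_aF_{j,a}.\tag{12}$$

**The First Term.** Let $D_j=\sum_a\langle\pi_{j,a}\varepsilon_{j,a}^2\rangle$. Lemma 8 gives $\sum_j\mathbb ED_j\le3K\lambda$. The first term of (12) is at most $\sqrt{2D_j}$, so its expected total is at most $\sqrt{3K\lambda T}$.

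**The Second Term.** Write $b=b_j$. We have $\chi_j^2\le2\chi_j$ and $\mathbb E_j[\chi_j\mid\mathbf x_{2j}]=\pi_{j,b}(\mathbf x_{2j})$. Moreover, $\mathbf v_j$ and $\mathbf x_{2j}$ are independent under $\Pr_j$. On the event of Lemma 9, the Cauchy–Schwarz inequality and condition (a) bound the second term by

$$\sqrt{\mathbb E_j\langle N_{j,b}(\mathbf v_j^\top\mathbf x)^2\rangle}\,\sqrt{2\langle\pi_{j,b}/N_{j,b}\rangle}\le2B\sqrt{\langle\pi_{j,b}/N_{j,b}\rangle}.$$

Outside that event, the term is at most $2B$.

Since $z\le2\ln(1+z)$ on $[0,1]$, at every context we have

$$\sum_j\pi_{j,a}/N_{j,a}\le2\ln(N_{J+1,a}/2)\le2\ell.$$

Summing over $a$ and applying the Cauchy–Schwarz inequality over $j$, the expected total of the second term is $\mathcal O(B\sqrt{KT\ell})$.

**The Third Term.** With $\mu_a=\Pr(a^*(\mathbf x)=a)$, we have

$$|F_{j+1,a}-F_{j,a}|\le\mu_a\|\boldsymbol\theta_{j+1,a}-\boldsymbol\theta_{j,a}\|.$$

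Split the pairs into consecutive groups of $K$. Within each group, compare $F_{j,a}$ with its value at the unique pair where $a$ takes its turn. Lemma 8 and $\sum_a\mu_a=1$ give

$$\mathbb E\sum_{j,a}F_{j,a}\le K\,\mathbb E\sum_jF_{j,b_j}+K\sqrt{T+3\lambda}.\tag{13}$$

Fix $j$ and write $b=b_j$, $\varepsilon=\varepsilon_{j,b}$ and $o(\mathbf x)=|\varepsilon_{j,\hat a}(\mathbf x)|$. Then $\langle o^2\rangle\le D_j$. Let $U'=\{\mathbf x:a^*(\mathbf x)=b,\ \varepsilon(\mathbf x)>o(\mathbf x)\}$, a subset of $U_j$. If $\mathbf x\in U'$ and $\mathbf v_j^\top\mathbf x>2\varepsilon(\mathbf x)$, then

$$\mathbf w_b^\top\mathbf x>\mathbf u_b^\top\mathbf x+o(\mathbf x)\ge\mathbf u_{\hat a}^\top\mathbf x+o(\mathbf x)\ge\max_a\boldsymbol\theta_{j,a}^\top\mathbf x,$$

so $b$ is selected. Thus $\pi_{j,b}\ge q_j$ on $U'$. On the event in condition (b), the Cauchy–Schwarz inequality gives

$$F_{j,b}\le\langle\mathbf 1\{a^*=b\}\,o\rangle+\sqrt{\langle\mathbf 1_{U'}/q_j\rangle\,\langle\pi_{j,b}\varepsilon^2\rangle}\le(\sqrt{\mu_b}+\sqrt{\kappa_j})\sqrt{D_j}.$$

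Outside that event, $F_{j,b}\le1+\sqrt T$, because comparing the ridge objective with its value at zero gives $\lambda\|\boldsymbol\theta_{j,b}\|^2\le T$. These failures contribute $\mathcal O(K)$ to (13).

Finally, $\sum_j\mu_{b_j}=J/K$. Therefore

$$K\,\mathbb E\sum_jF_{j,b_j}\le K\Big(\sqrt{J/K}+\sqrt{\textstyle\sum_j\kappa_j}\Big)\sqrt{3K\lambda}+\mathcal O(K).$$

Adding the bounds for the three terms of (12) proves Lemma 2. ■
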